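# The Size of Strongly Robust Superclasses of the Tier-Based Strictly Local Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of languages is strongly robust if a learner, shown only the intersection of its target with an interfering language, can settle on a member of the class that is correct wherever the interference permits data. Kaelbling, Lambert and Heinz obtain this property for the tier-based strictly $k$-local languages, $\mathrm{TSL}_k$, by enlarging the class to its intersection closure, whose grammars may use all $2^n$ tiers over $n$ letters. We ask how small a superclass of $\mathrm{TSL}_k$ can be if it must be strongly robust in the presence of $\mathrm{TSL}_k$, where $k$ is fixed and the added languages are arbitrary. For $k\ge3$, every such superclass is doubly exponential in $n$, so some of its grammars need $2^{\Omega(n)}$ bits in any formalism. For $k\ge4$, the intersection closure is optimal in bits up to a factor of $O(n^4)$. For $k=2$, we construct such a superclass with only $2^{O(n^{26})}$ members, all star-free, although no proper subclass of the doubly exponential intersection closure suffices. These bounds concern the size of the class, not the time or data needed to learn it.

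**Keywords:** identification in the limit, grammatical inference, strong robustness, tier-based strictly local languages, descriptional complexity

## 1 Introduction

This paper measures how far a class of languages must grow to become strongly robust in the sense of Kaelbling, Lambert and Heinz [10]. In their variant of identification in the limit [4], a learner with target $L$ receives a text for $L\cap M$, where $M$ is an unknown interfering constraint. It must converge to a language $H$ with $H\cap M=L\cap M$. Robustness is *strong* if $H$ always lies in the target class, and *weak* if $H$ may be anything.

Their example of the difference is the class of tier-based strictly local (TSL) languages, which models long-distance phonotactics [6]. It is weakly robust in the presence of itself, and it has a strongly robust superclass in its intersection closure, MTSL. The learner they give for MTSL keeps a grammar for each of the $2^n$ tiers over an alphabet of size $n$. That seems extravagant. Only one constraint interferes at a time, and weak robustness needs just two tiers.

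A strongly robust superclass can indeed be far smaller than the intersection closure. Let $L_c$ be the set of words containing the letter $c$, and let the $n$ languages $L_c$ serve both as targets and as interference. Their intersection closure has $2^n-1$ members. Suppose instead that the learner answers a text for $L_c\cap L_d$ with the language $E_{cd}$ of words containing both $c$ and $d$ or neither. This is correct whichever of the two was the target. When $E_{cd}$ becomes a target in turn, it can be recovered from every intersection $E_{cd}\cap L_e$. So $\binom n2$ new languages suffice. Any lower bound for TSL has to rule out all devices of this kind.

Let $s_k(n)$ be the least value of $\log_2|\mathcal X|$ over all classes $\mathcal X\supseteq\mathrm{TSL}_k$ that are strongly robust in the presence of $\mathrm{TSL}_k$. This is the number of bits needed to name a member of the most economical such class. We prove the following, with $k$ fixed.

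| Window | Lower bound on $s_k(n)$ | Upper bound on $s_k(n)$ |
|---|---|---|
| $k=2$ | $n^2$ | $O(n^{26})$ |
| $k=3$ | $3^{\lfloor n/3\rfloor}$ | $O(n^{5/2}2^n)$ |
| $k\ge4$ | $\Omega(n^{k-9/2}2^n)$ | $O(n^{k-1/2}2^n)$ |

Weak robustness needs only $O(n^k)$ bits. The cost of strong robustness therefore jumps from polynomial to exponential between windows of width two and three. We also show that no saving is possible, for any $k\ge2$, inside $\mathrm{MTSL}_k$.

Earlier work on tiers has concentrated on algorithms. A single unknown tier can be learned efficiently [8, 9, 13]. McMullin et al. [14] and Swanson [16] give learners for several tiers with $k=2$. Those papers fix a hypothesis class in advance, whereas we quantify over all of them. Learning from texts with omissions is studied by Fulk and Jain [3] and, under a different success criterion, by Kleinberg and Wei [11].

The nearest analogue of our question is in PAC learning from positive examples. Natarajan [15] showed that closure under intersection is needed for proper learning with one-sided error, and Ben-David et al. [1] showed that it is not needed with two-sided error. In the present setting, the interference decides which errors are tolerated, and each language added to the class creates new learning problems. We know of no earlier lower bound on the size of strongly robust superclasses, and of no upper bound for TSL other than MTSL.

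## 2 Background

### 2.1 Robust Identification in the Limit

Fix an alphabet $\Sigma$ with $n$ letters. Write $\mathrm{alph}(w)$ for the set of letters in a word $w$. A **factor** is a contiguous substring. A **text** for a language lists exactly its words, with repetitions and pauses allowed. A learner maps initial segments of texts to grammars. For classes $C$ and $D$, let $C\Cap D=\{L\cap M:L\in C,\ M\in D\}$.

**Definition 1 ([10]).** *A class $C$ is **strongly robust in the presence of** $D$ if some learner has the following property. For all $L\in C$ and $M\in D$, there is an $H\in C$ with $H\cap M=L\cap M$ such that the learner converges to a grammar for $H$ on every text for $L\cap M$. Dropping the requirement $H\in C$ gives **weak robustness**.*

A **selector** for $C$ and $D$ is a function $h\colon C\Cap D\to C$ such that
$$h(L\cap M)\cap M=L\cap M\qquad\text{for all }L\in C,\ M\in D.$$

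**Lemma 1.** *If $C$ is strongly robust in the presence of $D$, then a selector exists. The converse holds if $C$ and $D$ are finite classes of regular languages.*

*Proof.* Given a learner, let $h(X)$ be the language to which it converges on texts for $X$. Given $h$, let the learner find the first inclusion-minimal $X'\in C\Cap D$ containing its data and output a fixed grammar for $h(X')$. On a text for $X$, the members of $C\Cap D$ that contain the data are eventually just those that contain $X$. From then on $X'=X$. □

The lower bounds in Section 3.2 use the following consequence, which makes no assumption of computability.

**Lemma 2.** *Let $\mathcal X$ be strongly robust in the presence of $D$, and let $Y$ be a language. Suppose that for every word $w$ there are $L\in\mathcal X$ and $M\in D$ with $L\cap M=Y$ and $w\in M$. Then $Y\in\mathcal X$.*

*Proof.* Let $h$ be a selector. For each $w$, the corresponding $M$ satisfies $h(Y)\cap M=Y$. So $w\in h(Y)$ iff $w\in Y$, and $Y=h(Y)\in\mathcal X$. □

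### 2.2 Tier-Based Strictly Local Languages

For a **tier** $T\subseteq\Sigma$, the projection $w|_T$ is obtained by erasing the letters outside $T$. The symbols $\rtimes$ and $\ltimes$ mark word edges. For $k\ge2$, a $\mathrm{TSL}_k$ grammar consists of a tier $T$ and a set of forbidden strings of lengths between $2$ and $k$. It accepts $w$ iff no forbidden string is a factor of $\rtimes w|_T\ltimes$. Allowing strings shorter than $k$ does not change the usual class [6].

The class $\mathrm{MTSL}_k$ consists of the finite intersections of $\mathrm{TSL}_k$ languages. Both classes are finite, and their members are star-free [6]. By Lemma 1, with the identity as selector, $\mathrm{MTSL}_k$ is strongly robust in the presence of $\mathrm{TSL}_k$.

A $\mathrm{TSL}_k$ grammar takes $O(n^k)$ bits. Identifying the finite class $\mathrm{TSL}_k\Cap\mathrm{TSL}_k$ therefore gives weak robustness with hypotheses of that size. Different sets of forbidden letter pairs on the tier $\Sigma$ define different languages, so $s_2(n)\ge n^2$.

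### 2.3 Paths

For $k=2$ we use a version of the paths of Jardine and Heinz [8]. A **path** of $x$ is a triple $(a,g,b)$, with $g\subseteq\Sigma$, such that $\rtimes x\ltimes$ has a factor $avb$ with $v\in g^*$. The endpoints $a$ and $b$ are letters or edge markers. Let $\Phi(X)$ be the set of all paths of words in $X$. We say that $X$ **supports** $x$ if every path of $x$ is in $\Phi(X)$.

A set $g\subseteq\Sigma$ is **free** for $X$ if every string $cd$ with $c,d\in g$, including $c=d$, is a factor of some word in $X$. Subsets of free sets are free. A **run** is a maximal factor consisting of copies of one letter.

**Lemma 3.**

1. *An $\mathrm{MTSL}_2$ language contains every word that it supports.*
2. *Changing the length of a run from one value at least $2$ to another does not change the paths of a word.*
3. *Let $t\in\mathrm{alph}(v)^*$. Every path of $pvq$ is a path of $pvtvq$, and every other path of $pvtvq$ has both endpoints in $\mathrm{alph}(v)$.*
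4. *Let $g$ be free for $X$, let $s\in g^*$, and let $V$ be a set of words. Then $X\cup pVq$ supports $psq$ provided that:*
   - *(i) for each letter $e$ of $s$, some $s'\in V$ contains $e$, and every letter before the first $e$ in $s'$ occurs before the first $e$ in $s$;*
   - *(ii) the same holds with "after the last" in place of "before the first";*
   - *(iii) some $s'\in V$ has $\mathrm{alph}(s')\subseteq\mathrm{alph}(s)$.*

*Proof.* For $a,b\in T\cup\{\rtimes,\ltimes\}$, the string $ab$ is a factor of $\rtimes x|_T\ltimes$ iff $(a,\Sigma-T,b)$ is a path of $x$. This gives (1) for $\mathrm{TSL}_2$ languages, and hence for their intersections.

For (3), a factor of $\rtimes pvq\ltimes$ either lies in $\rtimes pv$, lies in $vq\ltimes$, or spans $v$. In each case its paths survive. Conversely, if a factor of $\rtimes pvtvq\ltimes$ has exactly one endpoint in $vtv$, that endpoint can be moved into the copy of $v$ nearer the other endpoint without enlarging the interior. A factor with neither endpoint in $vtv$ corresponds to one in $\rtimes pvq\ltimes$ with the same paths. Part (2) follows from (3) with $v=c$, since a word containing $cc$ has every path $(c,g,c)$.

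For (4), take a factor $avb$ of $\rtimes psq\ltimes$. If both endpoints lie in $s$, use freeness. If only $b$ does, use (i), and if only $a$ does, use (ii). If neither does, use (iii). □

## 3 Strongly Robust Superclasses

We first consider classes inside the intersection closure. We then allow arbitrary languages, proving lower bounds for $k\ge3$ and giving a construction for $k=2$.

### 3.1 Inside the Intersection Closure

Write $C^\cap$ for the class of intersections of nonempty finite subfamilies of $C$.

**Theorem 1.** *Let $C$ be finite and let $C\subseteq\mathcal X\subseteq C^\cap$. If $\mathcal X$ is strongly robust in the presence of $C$, then $\mathcal X=C^\cap$.*

*Proof.* Otherwise let $Y$ be inclusion-maximal in $C^\cap-\mathcal X$. Write $Y=M_1\cap\dots\cap M_r$ with $M_i\in C$ and $r$ least. Then $r\ge2$, and each $M_i$ properly contains $Y$. So does $M_2\cap\dots\cap M_r$, which is therefore in $\mathcal X$. Hence a selector $h$ is defined at $Y$. Since $h(Y)\in\mathcal X$, we have $h(Y)\supsetneq Y$.

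Call the minimal proper supersets of $Y$ in $C^\cap$ its covers. Choose a cover $Y_1\subseteq h(Y)$. Some $M_i$ does not contain $Y_1$, so a cover $Y_2\subseteq M_i$ is different from $Y_1$, and $Y_2\not\subseteq Y_1$. As $Y_1\in C^\cap$, some $M\in C$ contains $Y_1$ but not $Y_2$. Minimality of $Y_2$ gives $Y_2\cap M=Y$, and maximality of $Y$ gives $Y_2\in\mathcal X$. Thus $h(Y)\cap M=Y$. But $h(Y)\cap M$ contains $Y_1$, a contradiction. □

**Corollary 1.** *For $k\ge2$, the only class between $\mathrm{TSL}_k$ and $\mathrm{MTSL}_k$ that is strongly robust in the presence of $\mathrm{TSL}_k$ is $\mathrm{MTSL}_k$.*

In particular, bounding the number of tiers or restricting how they overlap destroys strong robustness as soon as the restriction excludes a language.

### 3.2 Windows of Width Three or More

Our plan is to start from a large finite language and remove words one at a time using Lemma 2. Each word can be removed by several different constraints, and very few strings violate all of them.

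**Theorem 2.** *Let $n\ge k\ge4$ and put $m=n-k+3$. If $\mathcal X\supseteq\mathrm{TSL}_k$ is strongly robust in the presence of $\mathrm{TSL}_k$, then*
$$\log_2|\mathcal X|\ \ge\ (n-1)^{k-4}\binom{m}{\lfloor m/2\rfloor}.$$

*Proof.* Put $j=k-4$. Choose a letter $\#$ and order $\Gamma=\Sigma-\{\#\}$ linearly. Let $B$ consist of the words $u\#y$ with $u\in\Gamma^j$ and $y\in\Gamma^*$ strictly increasing.

Then $B\in\mathrm{TSL}_k$, with tier $\Sigma$. Forbidden strings of length at most $j+2$ that begin with $\rtimes$ enforce a prefix in $\Gamma^j\#$. It remains to forbid $s\#$ and $scd$ for all $s\in\Sigma^{j+1}$ and all $c\ge d$ in $\Gamma$.

Let $P$ consist of those $u\#y\in B$ in which $u$ and $y$ share no letter. Order $P$ by putting $u'\#y'\le u\#y$ iff $u'=u$ and $\mathrm{alph}(y')\subseteq\mathrm{alph}(y)$.

For $x=u\#y\in P$ and a subsequence $z$ of $y$ with $|z|\le2$, define a language $N_{x,z}$ on the tier $(\Sigma-\mathrm{alph}(y))\cup\mathrm{alph}(z)$. Its only forbidden string is $\rtimes u\#z\ltimes$ if $|z|\le1$, and $u\#z\ltimes$ if $|z|=2$. These strings have length at most $k$. Since words of $B$ have exactly $j$ letters before $\#$,
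$$B-N_{x,z}=\{u\#y'\in B:\mathrm{alph}(z)\subseteq\mathrm{alph}(y')\subseteq\mathrm{alph}(y)\}.\tag{1}$$

Moreover, $x$ is the only word in $\Sigma^*$ rejected by $N_{x,z}$ for every $z$. The cases $|z|\le1$ force such a word to be $u\#$ followed by a permutation of $y$, and the cases $|z|=2$ fix the order.

We show that $B-\Delta\in\mathcal X$ for every downward closed $\Delta\subseteq P$, by induction on $|\Delta|$. The empty case holds because $B\in\mathrm{TSL}_k$. For nonempty $\Delta$, we check the hypothesis of Lemma 2 at an arbitrary word $w$.

*Case 1.* Some maximal element $x$ of $\Delta$ differs from $w$. Choose $z$ with $w\in N_{x,z}$. Take $M=N_{x,z}$ and $L=B-(\Delta-\{x\})$, which is in $\mathcal X$ by induction. By (1), $L\cap M=B-\Delta$.

*Case 2.* The only maximal element of $\Delta$ is $w$. Take $L=N_{w,\varepsilon}$ and $M=B$. Then $w\in M$, and again $L\cap M=B-\Delta$ by (1).

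This completes the induction. The words $u\#y\in P$ with $|y|=\lfloor m/2\rfloor$ form an antichain with at least $(n-1)^j\binom m{\lfloor m/2\rfloor}$ elements. Its subsets have distinct downward closures. □

**Corollary 2.** *For fixed $k\ge2$, we have $s_k(n)\le\log_2|\mathrm{MTSL}_k|=O(n^{k-1/2}2^n)$. For fixed $k\ge4$, we have $s_k(n)=\Omega(n^{k-9/2}2^n)$, and hence $\log_2|\mathrm{MTSL}_k|=O(n^4s_k(n))$.*

*Proof.* Let $Y\in\mathrm{MTSL}_k$. For each string $u$ of length at most $k$, consider the tiers $T$ that contain the letters of $u$ and for which $u$ is not a factor of $\rtimes x|_T\ltimes$ for any $x\in Y$. This family of tiers is upward closed, and these $O(n^k)$ families determine $Y$. Hansel [5] proved that there are at most $3^{\binom n{\lfloor n/2\rfloor}}$ upward closed families of subsets of an $n$-element set. The claims follow from this, Theorem 2, and $\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. □

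A window of width three cannot hold both word edges and two letters, so the preceding argument cannot tell a word from its permutations. The next proof handles permutations by restoring the order of letters one step at a time.

**Theorem 3.** *Let $n\ge3$. If $\mathcal X\supseteq\mathrm{TSL}_2$ is strongly robust in the presence of $\mathrm{TSL}_3$, then $\log_2|\mathcal X|\ge3^{\lfloor n/3\rfloor}$. In particular, $s_k(n)\ge3^{\lfloor n/3\rfloor}$ for every $k\ge3$.*

*Proof.* Put $m=\lfloor n/3\rfloor$ and choose disjoint three-letter sets $\Gamma_1,\dots,\Gamma_m$, called layers. Let $B=\Gamma_1\Gamma_2\cdots\Gamma_m$. We show that $\mathcal X$ contains every subset of $B$.

For a tier $S$, let $B[S]$ be the set of words whose projection on $S$ equals that of some word of $B$. This language is in $\mathrm{TSL}_2$. Place $\rtimes$ in layer $0$ and $\ltimes$ in layer $m+1$, and permit $ab$ on $S$ exactly when $a$ is in an earlier layer than $b$ and no layer strictly between them is contained in $S$. In particular, $B=B[\Sigma]\in\mathcal X$.

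*Removing one word.* Fix $y=y_1\cdots y_m\in B$ and let $T=\Sigma-\mathrm{alph}(y)$. Let $N\in\mathrm{TSL}_2$ forbid $\rtimes\ltimes$ on $T$, and let $N_l\in\mathrm{TSL}_3$ forbid $\rtimes y_l\ltimes$ on $T\cup\{y_l\}$. For $1\le i\le m+1$, put
$$B_i=B[T\cup\{y_i,\dots,y_m\}],\qquad Y_i=B_i\cap N.$$
A word of $B_i$ with no letter of $T$ contains each of $y_i,\dots,y_m$ exactly once. Therefore
$$Y_i=B_i\cap N_l\qquad(i\le l\le m).\tag{2}$$

We prove $Y_i\in\mathcal X$ by downward induction. The language $Y_{m+1}$ is in $\mathrm{TSL}_2$, because both of its constraints use the tier $T$. For $i\le m$, we check the hypothesis of Lemma 2 at a word $w$.

If $w\in N_l$ for some $l\ge i$, use (2). Otherwise $w$ has no letter of $T$ and has exactly one $y_l$ for each $l\ge i$. If $i=m$, then $w\in B_m$, and we take $L=N$ and $M=B_m$.

If $i<m$, put $S=T\cup\{y_i,y_{i+1}\}$ and
$$M=B[S]\cup\{x:x|_S=y_{i+1}y_i\}.$$
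Then $w\in M$, since $w|_S$ is $y_iy_{i+1}$ or $y_{i+1}y_i$. Also $M\in\mathrm{TSL}_3$: on the tier $S$, permit the length-three factors of the edge-marked projections of $B$, together with $\rtimes y_{i+1}y_i$ and $y_{i+1}y_i\ltimes$, and forbid $\rtimes\ltimes$. No projection of a word of $B$ contains $y_{i+1}y_i$, so this admits exactly one new projection.

We claim that $Y_{i+1}\cap M=Y_i$, so that we may take $L=Y_{i+1}$. The inclusion from right to left is immediate. A word $x\in Y_{i+1}\cap M$ contains a letter of $T$, so it lies in $B[S]\cap B_{i+1}$. On the tier of $B_i$, the language $B[S]$ checks the layers up to $i+1$, and $B_{i+1}$ checks the layers from $i+1$ on. The two increasing sequences share the unique letter of $x$ in layer $i+1$. Hence $x\in B_i$, proving the claim.

Thus $B-\{y\}=Y_1\in\mathcal X$.

*Removing several words.* We show $B-\Delta\in\mathcal X$ for all $\Delta\subseteq B$ by induction on $|\Delta|$. Let $|\Delta|\ge2$ and let $w$ be any word. Distinct words of $B$ have distinct sets of letters, so some $y\in\Delta$ is not a permutation of $w$. Then $w$ belongs to one of the languages $N_l$ associated with $y$. By (2) with $i=1$, intersecting $B-(\Delta-\{y\})$ with this $N_l$ gives $B-\Delta$. Lemma 2 applies. □

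### 3.3 Windows of Width Two

In the last proof, $B\cap N=B-\{y\}$ with $N\in\mathrm{TSL}_2$. So every subset of $B$ is in $\mathrm{MTSL}_2$, and that class is also doubly exponential. By Corollary 1, it cannot be reduced from within. Nevertheless, there is a much smaller alternative.

**Theorem 4.** *There is a class $\mathcal X\supseteq\mathrm{TSL}_2$ of $2^{O(n^{26})}$ star-free languages that is strongly robust in the presence of $\mathrm{TSL}_2$.*

Each hypothesis will carry its own name, written in words that the interference hides from view. Self-describing languages are a standard device in inductive inference [7]. Here a later constraint may erase the name, and the resulting language then needs a hypothesis of its own. Most of the proof bounds the number of languages that arise in this way.

Fix a grammar for each $M\in\mathrm{TSL}_2$, and write $T_M$ for its tier. Call a word **elastic** if it has a run of length at least two.

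**Definition 2.** *Let $R_0=\{(L,\Sigma^*):L\in\mathrm{TSL}_2\}$. Obtain $R_{r+1}$ by adding to $R_r$ every pair $(Y\cap M,M)$ such that*

- *$Y$ is the first component of a pair in $R_r$, and $M\in\mathrm{TSL}_2$;*
- *each elastic word of $M$ lies in some $M'$ with $(Y,M')\in R_r$.*

*Let $R=\bigcup_rR_r$. The first components of pairs in $R$ are **cores**. The **rank** of a pair is the least $r$ for which it is in $R_r$.*

Cores belong to $\mathrm{MTSL}_2$, so the sequence $R_r$ stabilizes. Every $(Y,M)\in R$ satisfies $Y\subseteq M$.

**Lemma 4.** *There is a class $\mathcal X\supseteq\mathrm{TSL}_2$ of star-free languages, with no more members than there are cores, that is strongly robust in the presence of $\mathrm{TSL}_2$.*

*Proof.* Assign distinct integers $e(Y)\ge3$ to the cores. Let $U(Y)$ be the union of all $M$ with $(Y,M)\in R$, and define
$$J_Y=\{w\notin U(Y):\text{the longest run of }w\text{ has length }e(Y)\},\qquad H_Y=Y\cup J_Y.$$
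Let $\mathcal X$ consist of the languages $H_Y$. They are Boolean combinations of star-free languages. If $Y\in\mathrm{TSL}_2$, then $U(Y)=\Sigma^*$ and $H_Y=Y$.

Let $w^\flat$ result from cutting every longer run of $w$ to length two. By Lemma 3(1,2), no $\mathrm{TSL}_2$ language separates $w$ from $w^\flat$. Neither, therefore, does a core $Y$ or a set $U(Y)$. We define a selector at $X=H_Y\cap M$, where $M\in\mathrm{TSL}_2$.

*Case 1.* Every elastic word of $M$ is in $U(Y)$. Then $X=Y\cap M$ and $(X,M)\in R$. Put $h(X)=H_X$. Since $X\subseteq M\subseteq U(X)$, we have $H_X\cap M=X$. In this case $X$ is closed under $\flat$.

*Case 2.* Some elastic word $w$ lies in $M-U(Y)$. Stretching a run of length two in $w^\flat$ to length $e(Y)$ shows that $J_Y\cap M\ne\varnothing$. Moreover,
$$J_Y\cap M=\{x\in X:x^\flat\notin X\}.$$
So $X$ is not closed under $\flat$, and $X$ determines $e(Y)$ and hence $Y$. Put $h(X)=H_Y$.

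The language $X$ alone determines which case applies and what $h(X)$ is. Thus $h$ is a selector, and Lemma 1 applies. □

It remains to count the cores. The next lemma is the source of their structure.

**Lemma 5.** *Let $(X,M)\in R$ and let $w\in M$ be elastic. There is an $L\in\mathrm{TSL}_2$ containing $X$ such that every word of $L$ supported by $X\cup\{w\}$ lies in $X$.*

We call such an $L$ a **guard** for $w$.

*Proof.* Use induction on the rank. At rank zero take $L=X$. Otherwise $X=Y\cap M$, and $w\in M'$ for some pair $(Y,M')$ of lower rank. Take the guard $L$ for $w$ at that pair. A word of $L$ supported by $X\cup\{w\}$ lies in $Y$ by induction. It lies in $M$ by Lemma 3(1), since $X\cup\{w\}\subseteq M$. □

Our first use of guards is to shorten factors over free sets. The set $P$ in the following proof is an antimatroid [12], though no results about antimatroids are needed.

**Lemma 6.** *Let $g$ be free for a core $X$. If $pvq\in X$ with $v\in g^*$, then $pv'q\in X$ for some $v'\in g^*$ of length at most $22$.*

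*Proof.* Among the words $v\in g^*$ with $pvq\in X$, choose one with fewest distinct letters, and replace $g$ by $\mathrm{alph}(v)$. By Lemma 3(1,4), we may double every letter of $v$. Let $\pi_0$ and $\sigma_0$ list $g$ in the order of first and of last occurrences in $v$. The same lemma gives $p\pi_0\sigma_0q\in X$. It therefore suffices to derive a contradiction from $|g|\ge12$.

Fix $M$ with $(X,M)\in R$. By convention, two words with no letter of a tier $T$ have the same first and last $T$-letters. Freeness of $g$ gives the following.

> (∗) Let $N\in\mathrm{TSL}_2$ contain $X$. For $s\in g^*$, membership of $psq$ in $N$ depends only on the first and last $T_N$-letters of $s$.

Let $P$ be the set of orderings $\pi$ of $g$ with $p\pi vq\in X$. By Lemma 3(1,4), $\pi_0\in P$. Say that a set $Q$ of orderings *covers* $\pi$ if, for each $e\in g$, there is a member of $Q$ in which every predecessor of $e$ is also a predecessor of $e$ in $\pi$. We use two facts.

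> (a) Every ordering covered by $P$ is in $P$.
>
> (b) Suppose that an ordering $\rho$ has the same first $T_M$-letter as a member of $P$. Then there is a tier $T$ with this property: an ordering is in $P$ whenever it is covered by $P\cup\{\rho\}$ and has the same first $T$-letter as a member of $P$.

Fact (a) follows from Lemma 3(1,4). For (b), the word $w=p\rho vq$ is elastic, and it is in $M$ by (∗). Let $T$ be the tier of a guard $L$ for $w$. For an ordering $\pi$ as described, $p\pi vq$ is supported by $X\cup\{w\}$ by Lemma 3(4), and is in $L$ by (∗). Hence it is in $X$.

Initial segments of members of $P$ can be *merged*: concatenate them, append $\pi_0$, and keep the first occurrence of each letter. The result is in $P$ by (a).

For $c\in g$, let $F_c$ be the set of letters that precede $c$ in some member of $P$, and let $D_c=g-F_c-\{c\}$. Merge all the initial segments that stop just before $c$, followed by one that ends in $c$. This gives an ordering
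$$\pi_c=\mu_c\,c\,\nu_c\in P,$$
where $\mu_c$ lists $F_c$, and $\nu_c$ lists $D_c$ in the order of $\pi_0$. Call $c$ *needed* if $D_c\ne\varnothing$. Let $\alpha$ be the first $T_M$-letter of $v$, if there is one.

*Step 1. If $c$ and $d$ are distinct needed letters other than $\alpha$, then $d\in D_c$ or $c\in D_d$.*

Suppose instead that $d\in F_c$ and $c\in F_d$. Obtain $\rho$ from $\pi_0$ by moving $c$ and $d$ to the end, and take $T$ from (b). The ordering $\mu_c\nu_cc$ is not in $P$, because $D_c$ is nonempty. It is covered by $\{\pi_c,\rho\}$: use $\pi_c$ for the letters of $F_c\cup\{c\}$, and $\rho$ for those of $D_c$. So its first $T$-letter differs from that of $\pi_c$. This is possible only if $c\in T$ and $F_c\cap T=\varnothing$. In particular $d\notin T$. Exchanging $c$ and $d$, with the same $\rho$ and $T$, gives $d\in T$, a contradiction.

*Step 2. At most four letters other than $\alpha$ are needed.*

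Suppose that $c_1,\dots,c_5$ are such letters, listed in the order of $\pi_0$. For $i<j$, Step 1 gives $c_j\in D_{c_i}$. Thus they occur in this order in every member of $P$, and $\pi_{c_i}$ shows that $F_{c_i}\cup\{c_i\}\subseteq F_{c_j}$.

Merge $\mu_{c_1}c_1$, $\mu_{c_3}c_3$ and $\mu_{c_5}c_5$ to get $\pi\in P$. For $i=1,3,5$, the predecessors of $c_i$ in $\pi$ are exactly $F_{c_i}$. So $c_i$ is immediately followed by a letter $e_i\in D_{c_i}$. The three pairs $c_ie_i$ are disjoint, since $c_2$ lies between $c_1$ and $c_3$, and $c_4$ between $c_3$ and $c_5$.

Two of the pairs avoid the first $T_M$-letter of $\pi$. Transpose both to obtain $\rho$, and take $T$ from (b). One of these two pairs also avoids the first $T$-letter of $\pi$. Transposing that pair alone gives an ordering covered by $\{\pi,\rho\}$ with the same first $T$-letter as $\pi$. By (b) it is in $P$, which contradicts $e_i\in D_{c_i}$.

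*Step 3. Some letter can be omitted.*

By Step 2, all but at most five letters $c$ differ from $\alpha$ and satisfy $\pi_c=\mu_cc$. The mirror image of the argument shows that all but at most five letters $c$ differ from the last $T_M$-letter of $v$ and satisfy $pvc\mu'_cq\in X$ for some ordering $\mu'_c$ of $g-\{c\}$. As $|g|\ge12$, two distinct letters $c$ and $d$ have all these properties. By Lemma 3(1,4), $p\mu_cc\mu'_cq\in X$.

Erase $c$ and $d$ from $v$ to get $v^\circ$. The word $w=pv^\circ q$ is elastic, and is in $M$ by (∗). Let $L$ be a guard for it. By Lemma 3(4) with $V=\{\mu_cc\mu'_c,\,v^\circ\}$, the word $p\mu_c\mu'_cq$ is supported by $X\cup\{w\}$. By the choice of $v$ it is not in $X$, so it is not in $L$. But $p\mu_cc\mu'_cq$ is in $L$. By (∗), this forces $T_L\cap g=\{c\}$. The same argument for $d$, with the same $L$, forces $T_L\cap g=\{d\}$, a contradiction. □

For $A\subseteq\Sigma$, define
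$$K(X,A)=\{x:\text{every path }(a,g,b)\text{ of }x\text{ with }g\subseteq A\text{ is in }\Phi(X)\}.$$
Our second use of guards shows that these languages have short descriptions. It adapts the familiar description of a factor-closed language by its minimal forbidden words [2].

**Lemma 7.** *As $(X,M)$ ranges over $R$ and $A$ ranges over the sets free for $M$, at most $2^{O(n^{25})}$ languages $K(X,A)$ occur.*

*Proof.* Let $\lambda(p)$ be the last symbol of $p$ that belongs to $T_M\cup\{\rtimes\}$, or $\varepsilon$ if there is none. Say that a pair $(\ell,s)$ *occurs* if $\rtimes x\ltimes=psq$ and $\lambda(p)=\ell$ for some $x\in X$ and some $p,q$. The length of the pair is $|s|$. Its *parts* are the pairs $(\lambda(\ell s_1),s')$ with $s=s_1s's_2$. Parts of parts are parts, and all parts of an occurring pair occur.

We show that $K(X,A)$ is determined by $A$, $T_M$ and the occurring pairs of length at most $24$. These data take $O(n^{25})$ bits.

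*Claim.* Let $v\in A^*$ be nonempty, and let $a,b$ be symbols. If $(\ell,av)$ and $(\lambda(\ell a),vb)$ occur but $(\ell,avb)$ does not, then $\mathrm{alph}(v)$ is free for $X$.

Choose $x_1,x_2\in X$ with
$$\rtimes x_1\ltimes=pavq_1,\qquad\rtimes x_2\ltimes=p_2vbq,\qquad\lambda(p)=\ell,\qquad\lambda(p_2)=\lambda(pa).$$
Define $x$ by $\rtimes x\ltimes=pavbq$. Then $x\notin X$. However, $x\in M$: since $\lambda(p_2)=\lambda(pa)$, every adjacent pair in $\rtimes x|_{T_M}\ltimes$ also appears for $x_1$ or $x_2$.

Let $t\in\mathrm{alph}(v)^*$ contain all two-letter strings over $\mathrm{alph}(v)$. Obtain $w$ from $x$ by replacing the displayed $v$ with $vtv$. This word is elastic. It is in $M$ by Lemma 3(1,3), because $A$ is free for $M$. Let $L$ be a guard for $w$.

Since $\{w\}$ supports $x$ and $x\notin X$, we have $x\notin L$. So $\rtimes x\ltimes$ has a factor $a'v'b'$ such that $L$ forbids $a'b'$ and $v'$ has no letter of $T_L$. Both $x_1$ and $x_2$ are in $L$, so this factor lies neither within $pav$ nor within $vbq$. Hence $v'$ contains $v$, and $v$ has no letter of $T_L$.

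Replacing $v$ with $vtv$ in $x_1$ therefore gives a word of $L$. That word is supported by $X\cup\{w\}$ by Lemma 3(3), so it is in $X$. It contains $t$, which proves the claim.

Call a word *reduced* if none of its factors of length $23$ has a set of letters that is free for $X$. The data determine the free sets, and so determine which words are reduced.

For reduced $v\in A^*$, the pair $(\ell,avb)$ occurs iff all its parts of length at most $24$ occur. For otherwise a shortest non-occurring part would have the form $(\ell',a'v'b')$, with $v'$ a factor of $v$ of length at least $23$. The claim would then contradict that $v$ is reduced.

Finally, for $g\subseteq A$, we have $(a,g,b)\in\Phi(X)$ iff $(\ell,avb)$ occurs for some $\ell$ and some reduced $v\in g^*$. Indeed, a shortest $v$ witnessing the path is reduced by Lemma 6. So the data determine all these paths, and with them $K(X,A)$. □

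*Proof of Theorem 4.* We begin with an observation. If $M\in\mathrm{TSL}_2$ is nonempty and $A$ is free for $M$, then a single word of $M$ contains all two-letter strings over $A'=A\cup(\Sigma-T_M)$. To see this, let $t$ be a word over $A'$ containing them all. If $A\cap T_M=\varnothing$, append $t$ to any word of $M$. Otherwise take a word of $M$ containing some $c\in A\cap T_M$, and replace one $c$ with $ctc$.

Let $Y_0$ be a nonempty core, choose $(Y_0,M_0)\in R$, and put $A_{-1}=\varnothing$. We construct pairs $(Y_j,M_j)$ of decreasing rank such that $Y_0\subseteq Y_1\subseteq\cdots$ and $A_{j-1}$ is free for $M_j$.

Given the $j$th pair, put $A_j=A_{j-1}\cup(\Sigma-T_{M_j})$. By the observation, some $w_j\in M_j$ contains all two-letter strings over $A_j$. In particular, $A_j$ is free for $M_j$. If the pair has rank zero, stop. Otherwise Definition 2 gives a pair $(Y_{j+1},M_{j+1})$ of lower rank with $Y_j=Y_{j+1}\cap M_j$. If $A_j\ne\varnothing$, then $w_j$ is elastic, and we choose this pair so that $w_j\in M_{j+1}$. In either case $A_j$ is free for $M_{j+1}$.

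The construction stops at some index $m$, with $Y_m\in\mathrm{TSL}_2$ and
$$Y_0=Y_m\cap M_0\cap\dots\cap M_{m-1}.$$

Let $I$ be the set of indices at which the chain $A_0\subseteq\dots\subseteq A_m$ takes a value for the first time. Then $|I|\le n+1$. For each $j$, there is an $i\in I$ with $i\le j$ and $A_i=A_j$. Since $Y_i\subseteq M_j$ and $\Sigma-T_{M_j}\subseteq A_i$, every adjacent pair on the tier $T_{M_j}$ in a word of $K(Y_i,A_i)$ is permitted by $M_j$. So $Y_0\subseteq K(Y_i,A_i)\subseteq M_j$, and therefore
$$Y_0=Y_m\cap\bigcap_{i\in I}K(Y_i,A_i).$$

There are $2^{O(n^2)}$ choices for $Y_m$, and by Lemma 7 there are $2^{O(n^{25})}$ for each of the other terms. Hence there are $2^{O(n^{26})}$ cores. Lemma 4 completes the proof. □

## 4 Conclusions

We have bounded the cost of making $\mathrm{TSL}_k$ strongly robust in the presence of a single $\mathrm{TSL}_k$ constraint. For $k\ge3$, the exponential grammars used by Kaelbling et al. [10] cannot be avoided by any choice of superclass. For $k\ge4$, their superclass is within a factor of $O(n^4)$ of the least possible number of bits. For $k=2$, polynomially many bits suffice, but only for classes that include languages outside $\mathrm{MTSL}_2$.

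The class in Theorem 4 is not a plausible model of phonology. Its languages record their names in very long runs of one letter, and we claim no efficient algorithm for learning them or for testing membership. It is open whether a linguistically natural class of comparable size exists. The polynomial degree for $k=2$ also remains undetermined, as does the exponential base for $k=3$, which lies between $3^{1/3}$ and $2$.
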